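\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round,authoryear]{natbib}
\usepackage[hidelinks]{hyperref}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Ric}{Ric}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\Proj}{Proj}
\DeclareMathOperator{\arcsinh}{arcsinh}
\newcommand{\calM}{\mathcal M}
\newcommand{\calX}{\mathcal X}
\newcommand{\calP}{\mathcal P}
\newcommand{\HH}{\mathbb H}
\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\T}{\mathrm T}
\newcommand{\xref}{x_{\mathrm{ref}}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\eps}{\epsilon}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
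\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\title{Additive curvature cost for geodesically convex optimization\\ on nonpositively curved symmetric spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
The Riemannian subgradient method minimizes an $M$-Lipschitz geodesically convex function over a set of radius $r$, to accuracy $\eps Mr$, with $O(\zeta/\eps^2)$ queries. In negative curvature $\zeta$ grows linearly in $r$, and this product was recently shown to be optimal on hyperbolic spaces of unbounded dimension. We prove that on every simply connected symmetric space with nonpositive sectional curvature and Ricci curvature at least $-K$, a deterministic method needs only
\[
O\Bigl(\frac1{\eps^2}+\frac{r\sqrt{K\log(2/\eps)}}{\eps}\Bigr)
\]
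queries, whatever the dimension and rank. Curvature thus adds a term of lower order in $1/\eps$ to the Euclidean complexity. For deterministic algorithms and small $\eps$, the bound is optimal up to logarithms in the worst case over this class of spaces. On $n\times n$ positive-definite matrices it reads $\widetilde O(\eps^{-2}+r\sqrt n/\eps)$, and improves on the subgradient bound when $r$ is large and $\eps$ is well below $n^{-1/2}$. For $L$-smooth objectives and accuracy $\eps Lr^2$ with $\eps\le1/\zeta$, we obtain $\widetilde O(\eps^{-1/2}+(r^2K/\eps)^{1/3})$ queries. We count queries only, not arithmetic operations.

The method follows a descent path and tracks the tangent vector that points to a minimizer. Curvature makes this vector drift. We show that the cost of the drift is controlled by its \emph{Gaussian width}, and that on a symmetric space this width is controlled by Ricci curvature.
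\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}
Let $\calX$ be a closed geodesically convex (g-convex) subset of a Hadamard manifold $\calM$. This paper concerns the number of first-order queries needed to solve
\begin{equation}\tag{P}\label{eq:P}
\min_{x\in\calX}f(x)
\end{equation}
when $f$ is g-convex.

Many of the motivating instances of \eqref{eq:P} are posed on the manifold $\calP_n$ of $n\times n$ positive-definite matrices with the affine-invariant metric, on its Hermitian analogue, or on products of these. Robust covariance estimation \citep{FM20} and operator and tensor scaling \citep{BFGOWW19} are examples. All of these manifolds are \emph{symmetric}: the geodesic reflection through each point is an isometry.

Our understanding of the cost of curvature, on the other hand, comes mostly from hyperbolic space. There, if the dimension may grow without bound, curvature multiplies the Euclidean complexity. We ask whether the same is true on a given symmetric space, and which notion of curvature sets the price.

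\subsection{Problem class and query complexity}\label{subsec:problem}
The algorithm knows $\calM$, the set $\calX$, a point $\xref$, and numbers $r,M>0$ and $0<\eps<1$, with $\xref\in\calX\subseteq B(\xref,r)$. Balls are closed. The unknown objective $f:\calX\to\RR$ is g-convex and $M$-Lipschitz, and $f^*$ denotes its minimum. A query at $x\in\calX$ returns $f(x)$ and a vector $g\in\T_x\calM$ such that
\begin{equation}\tag{subgradient}\label{eq:subgradient}
\norm g\le M,\qquad f(z)\ge f(x)+\inner g{\log_x z}\quad\text{for all }z\in\calX.
\end{equation}
The task is to
\begin{equation}\tag{Lip}\label{eq:Lip}
\text{query a point }x\text{ with }f(x)-f^*\le\eps Mr.
\end{equation}
Computation between queries is free. For given $\calX$ and $\xref$, consider the least number of queries with which a deterministic algorithm solves \eqref{eq:Lip} for all objectives and oracles. We write $T_{\eps,r}(\calM)$ for the supremum of this number over $\calX$ and $\xref$.

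This is the constrained setting of \citet{ZS16}. Upper bounds on $T_{\eps,r}(\calM)$ also apply to a globally defined objective with a minimizer in $B(\xref,r)$, by taking $\calX$ to be that ball.

We use two measures of curvature. Sectional curvatures are at least $-\kappa$, and $\Ric\ge-K$ means that $\Ric(v,v)\ge-K\norm v^2$ for all tangent vectors $v$. The usual curvature factor is
\[
\zeta=\frac{r\sqrt\kappa}{\tanh(r\sqrt\kappa)}\asymp1+r\sqrt\kappa .
\]
Constants in $O$, $\Omega$ and $\Theta$ are universal. A tilde hides logarithmic factors.

\subsection{Previous bounds and the main results}\label{subsec:results}
In high-dimensional Euclidean space, \eqref{eq:Lip} has complexity $\Theta(\eps^{-2})$ \citep{NY83}. The projected subgradient method gives
\begin{equation}\tag{subgradient bound}\label{eq:ZS}
T_{\eps,r}(\calM)=O(\zeta/\eps^2)
\end{equation}
\citep{ZS16}. Some dependence on $\zeta$ is necessary \citep{HM21,CB22,CB23}. \citet{C26} and, independently, \citet{Wu26} showed that the full product is necessary on hyperbolic space, which rules out a dimension-free bound such as $O(\zeta+\eps^{-2})$. Their instances have dimension of order $\zeta/\eps^2$, and hence Ricci curvature that is unbounded as $\eps\to0$.

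At high accuracy, cutting-plane methods do better than \eqref{eq:ZS}. In dimension $d$, the centerpoint method of \citet{Rusciano20} uses $\widetilde O(\zeta d^2)$ queries. \citet{HS26} give an ellipsoid method for locally symmetric manifolds with $\mathrm{poly}(d,\zeta)\log(2/\eps)$ queries. In these bounds $\zeta$ multiplies a power of the dimension.

Our main result separates curvature from the Euclidean term and involves no dimension.

\begin{theorem}[Additive upper bound]\label{thm:main}
Let $\calM$ be a symmetric Hadamard manifold with $\Ric\ge-K$. For all $r>0$ and $0<\eps<1$,
\[
T_{\eps,r}(\calM)=O\Bigl(\frac1{\eps^2}+\frac{r\sqrt{K\log(2/\eps)}}{\eps}\Bigr).
\]
\end{theorem}

As a function of $\eps$, $r$ and $K$, this can be improved by logarithmic factors at most.

\begin{theorem}[Lower bound over the class]\label{thm:lower}
For all $r>0$, $K\ge0$ and $0<\eps\le2^{-12}$, there is a symmetric Hadamard manifold $\calM$ with $\Ric\ge-K$ and
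\[
T_{\eps,r}(\calM)=\Omega\Bigl(\frac1{\eps^2}+\frac{r\sqrt K}{\eps\log(2+r\sqrt K/\eps)}\Bigr).
\]
\end{theorem}

The manifold in Theorem~\ref{thm:lower} depends on the parameters. Together, the two theorems give
\[
\sup_{\substack{\calM\text{ symmetric Hadamard}\\ \Ric\ge-K}}T_{\eps,r}(\calM)
=\widetilde\Theta\Bigl(\frac1{\eps^2}+\frac{r\sqrt K}{\eps}\Bigr)\qquad(\eps\le2^{-12}).
\]

On $\calP_n$, with metric $\inner UV_X=\tr(X^{-1}UX^{-1}V)$, one may take $\kappa=1/2$ and $K=n/4$. Our bounds locate the accuracy at which \eqref{eq:ZS} ceases to be optimal there.

\begin{corollary}[Positive-definite matrices]\label{cor:Pn}
For all $n$, $r>0$ and $0<\eps<1$,
\[
T_{\eps,r}(\calP_n)=O\Bigl(\frac1{\eps^2}+\frac r\eps\min\Bigl\{\frac1\eps,\sqrt{n\log(2/\eps)}\Bigr\}\Bigr).
\]
If $r\ge12$ and $n^{-1/2}\le\eps\le2^{-12}$, then $T_{\eps,r}(\calP_n)=\Omega\bigl(r\eps^{-2}/\log(r/\eps)\bigr)$. This lower bound uses a feasible set $\calX$ inside a totally geodesic hyperbolic subspace of $\calP_n$.
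\end{corollary}

For example, when $\eps=1/n$ and $r\ge\sqrt n$, the bound drops from $O(rn^2)$ to $\widetilde O(rn^{3/2})$. The number of queries per unit of radius is then sublinear in $\dim\calP_n$. We do not prove a matching lower bound on $\calP_n$ itself for $\eps$ well below $n^{-1/2}$.

The same mechanism applies to smooth objectives. \citet[Table~1]{CB23} record an $\widetilde O(\sqrt{\zeta/\eps})$ bound derived from \citet{KY22}, which assumes bounded iterates. \citet{MP22} remove that assumption at the price of a higher power of $\zeta$. We recover the Euclidean accelerated rate, up to logarithms, plus a term of lower order in $1/\eps$.

\begin{theorem}[Smooth objectives]\label{thm:smooth}
Let $\calM$ be a symmetric Hadamard manifold with $\Ric\ge-K$. Let $f:\calM\to\RR$ be g-convex and differentiable, with $L$-Lipschitz gradient on $B(\xref,3r)$ and a global minimizer in $B(\xref,r)$. For $0<\eps\le1/\zeta$, a deterministic algorithm finds $x$ with $f(x)-f^*\le\eps Lr^2$ using
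\[
O\Bigl(\Bigl[\frac1{\sqrt\eps}+\Bigl(\frac{r^2K}{\eps}\Bigr)^{1/3}\Bigr]\log^{5/2}\frac2\eps\Bigr)
\]
value and gradient queries in $B(\xref,3r)$.
\end{theorem}

\begin{remark}[Without symmetry]\label{rem:general}
Theorems~\ref{thm:main} and~\ref{thm:smooth} hold on every $d$-dimensional Hadamard manifold with sectional curvatures at least $-\kappa$, if $K$ is replaced by $\kappa d$. See the end of Section~\ref{sec:upper}.
\end{remark}

\paragraph{Related work on Euclidean methods.}
Rates faster than $\eps^{-2}$ over thin Euclidean domains, such as the $\ell_1$ ball, were discovered by \citet{BGMM26}. \citet{MG26} and \citet{Loginov26} obtain them from the short path of the Steiner point along nested convex sets, a phenomenon due to \citet{BKLLS20}. The center in Section~\ref{subsec:tracker} is a simplified form of the mixed-norm Gaussian center of \citet{MG26}, and our analysis of a cut follows the ideas of these papers. In our problem the domain need not be thin. What is thin is the set of errors caused by curvature. Like \citet{HS26}, we carry a localization set from one tangent space to the next, but we control its width instead of its volume.

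\subsection{The method and its geometric ideas}\label{subsec:overview}

\paragraph{Tracking the direction to a minimizer.}
Let $y$ be a minimizer and $b$ the current point. The vector $\log_by$ is a descent direction at $b$, and the algorithm keeps a guess $m$ for it. A very short trial step along $m$ has two possible outcomes. Either the objective decreases at the expected rate and we move, or we receive a subgradient that separates $m$ from $\log_by$ with a margin. Since the step is short, this is a \emph{linear} cut in $\T_b\calM$, even though halfspaces of $\calM$ need not be g-convex. Since every move is paid for by a decrease of $f$, the path has length $O(r)$ for each constant-factor reduction of the gap.

\paragraph{Curvature as drift.}
In Euclidean space, moving $b$ changes $\log_by$ by a known translation. In curved space there is a further change that depends on $y$, which we call the \emph{drift}. It spoils old cuts. Its norm can be of order $\zeta$ per unit of path length, and this is the quantity that enters \eqref{eq:ZS}. We instead enlarge the localization set by all possible drifts and measure the damage by Gaussian width. At relative accuracy $\eps$, drifts of total width $W$ cost $\widetilde O(W/(\eps r))$ additional cuts.

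\paragraph{Why Ricci curvature appears.}
At the identity of $\calP_n$, let $\log_by=V$ be diagonal with entries $v_i$. Moving with velocity $U$ produces, up to sign, the drift with entries
\[
\varphi\Bigl(\frac{v_i-v_j}2\Bigr)U_{ij},\qquad \varphi(s)=s\coth s-1.
\]
This matrix behaves like the product $VU$: its \emph{nuclear} norm is at most $2\norm V_{\mathrm F}\norm U_{\mathrm F}$ (Lemma~\ref{lem:schur}). The nuclear unit ball has Gaussian width of order $\sqrt n$, whereas the Frobenius unit ball has width of order $n$. On a general symmetric space we make the same estimate in the adjoint representation, and a computation with the root system replaces $\sqrt n$ by $\sqrt K$.

\paragraph{Organization.}
Section~\ref{sec:background} defines the drift and its width, and Section~\ref{sec:width} bounds the width on symmetric spaces. Section~\ref{sec:upper} gives the algorithms. Section~\ref{sec:lower} proves the lower bounds by repeating a version of the construction of \citet{C26} at many scales in one fixed dimension.

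\section{Geometric background}\label{sec:background}

\subsection{Hadamard manifolds}
We use the following standard facts; see \citet{BH99} and \citet{Lee18}. The map $\log_x$ and the metric projection $\Proj_\calX$ are $1$-Lipschitz. The function $\dist(\cdot,\calX)$ is g-convex, and its gradient at $z\notin\calX$ is the unit vector pointing away from $\Proj_\calX(z)$. Parallel transport $P_{x\to b}$ along the geodesic from $x$ to $b$ satisfies $P_{x\to b}\log_xb=-\log_bx$.

The function $\frac12\dist(\cdot,y)^2$ has gradient $-\log_xy$ at $x$. We write its Hessian as $I+A_{x,y}$. Hessian comparison gives
\begin{equation}\label{eq:comparison}
0\preceq A_{x,y}\preceq\varphi\bigl(\sqrt\kappa\,\dist(x,y)\bigr)I,
\qquad \varphi(s)=s\coth s-1\in[0,|s|].
\end{equation}

\subsection{Drift and curvature width}
Throughout, $Z$ is a standard Gaussian vector in the tangent space under discussion. The Gaussian width of a compact set $D$ is $w(D)=\EE\max_{e\in D}\inner Ze$. We define the \emph{curvature width} of $\calM$ at radius $R$ by
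\begin{equation}\tag{curvature width}\label{eq:omega}
\omega_R=\sup_{x\in\calM}\ \sup_{u\in\T_x\calM,\ \norm u=1}\ w\bigl(\{A_{x,y}u:y\in B(x,R)\}\bigr).
\end{equation}
It vanishes in Euclidean space. By \eqref{eq:comparison} and $\EE\norm Z\le\sqrt d$,
\begin{equation}\label{eq:trivial-width}
\omega_R\le R\sqrt{\kappa d}.
\end{equation}

For $\dist(b,x)\le R$, define the drift of $y$ and the drift set, both in $\T_b\calM$, by
\begin{align*}
e_{b,x}(y)&=P_{x\to b}\log_xy-\log_by+\log_bx,\\
D_{b,x}&=\conv\{e_{b,x}(y):y\in B(b,R)\cap B(x,R)\}.
\end{align*}

\begin{lemma}[Drift along a segment]\label{lem:drift}
We have $w(D_{b,x})\le\omega_R\dist(b,x)$. Moreover, for $y\in B(b,R)\cap B(x,R)$,
\begin{equation}\label{eq:nearby}
\norm{P_{x\to b}\log_xy-\log_by}\le(1+3\omega_R)\dist(b,x).
\end{equation}
\end{lemma}
\begin{proof}
Let $c:[0,1]\to\calM$ be the geodesic from $b$ to $x$. The covariant derivative of $\log_{c(s)}y$ is $-\dot c(s)-A_{c(s),y}\dot c(s)$. Hence
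\[
e_{b,x}(y)=-\int_0^1P_{c(s)\to b}\,A_{c(s),y}\,\dot c(s)\,ds.
\]
Balls are g-convex, so $y\in B(c(s),R)$ for every $s$. Take the inner product with $Z$, bring the maximum over $y$ inside the integral, and note that $-P_{b\to c(s)}Z$ is standard Gaussian. This gives the width bound.

Since $e_{b,x}(b)=0$, each $e\in D_{b,x}$ satisfies $\norm e/\sqrt{2\pi}=w(\{0,e\})\le w(D_{b,x})$. Now \eqref{eq:nearby} follows from $\sqrt{2\pi}<3$.
\end{proof}

\subsection{Symmetric spaces}\label{subsec:symmetric}
A symmetric Hadamard manifold is the Riemannian product of a Euclidean space and irreducible symmetric spaces of noncompact type. We recall the structure of one irreducible factor at a point $x$ \citep[Chapters IV--VII and X]{Helgason78}.
\begin{enumerate}[label=(S\arabic*)]
\item\label{S1} The Lie algebra of the isometry group splits as $\mathfrak g=\mathfrak k\oplus\mathfrak p$, with $\mathfrak p=\T_x\calM$. For a suitable inner product on $\mathfrak g$, every $\ad_v=[v,\cdot]$ with $v\in\mathfrak p$ is symmetric. The metric is $\inner uv=c_0\tr(\ad_u\ad_v)$ for some $c_0>0$.
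\item\label{S2} The curvature tensor is parallel, and the Jacobi operator of $v$ is $-\ad_v^2$ on $\mathfrak p$. Solving the Jacobi equation gives $A_{x,y}=\varphi(\ad_v)|_{\mathfrak p}$, where $v=\log_xy$.
\item\label{S3} A maximal abelian subspace $\mathfrak a\subseteq\mathfrak p$ carries an irreducible root system $\Sigma\subseteq\mathfrak a$, possibly non-reduced. Its multiplicities $m_\beta\ge1$ are invariant under the Weyl group, which acts irreducibly on $\mathfrak a$. For roots $\beta,\theta$, the number $2\inner\beta\theta/\norm\theta^2$ is an integer. With $\Sigma^+$ the positive roots, every $h\in\mathfrak a$ satisfies
\[
\norm{\ad_h}_{\mathrm{op}}=\max_{\beta\in\Sigma}\inner\beta h,\qquad
\Ric(h,h)=-\sum_{\beta\in\Sigma^+}m_\beta\inner\beta h^2.
\]
\item\label{S4} If a function $F\ge0$ on $\mathfrak p$ is invariant under the isotropy group, then $\EE F(Z)=\EE F(h)$, where $h\in\mathfrak a$ has density proportional to
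$e^{-\norm h^2/2}\prod_{\beta\in\Sigma^+}|\inner\beta h|^{m_\beta}$ \citep[Chapter~I, \S5]{Helgason84}.
\end{enumerate}

\section{The curvature width of a symmetric space}\label{sec:width}
This section proves the geometric estimate behind the upper bounds.

\begin{theorem}[Width is controlled by Ricci curvature]\label{thm:width}
If $\calM$ is a symmetric Hadamard manifold with $\Ric\ge-K$, then $\omega_R\le35R\sqrt K$ for every $R>0$.
\end{theorem}

We need a nuclear-norm bound on the drift and an operator-norm bound on the Gaussian vector. We write $\norm\cdot_p$ for the Schatten $p$-norm of a matrix.

\begin{lemma}[The drift has small nuclear norm]\label{lem:schur}
Let $V=\operatorname{diag}(v_1,\ldots,v_N)$, let $U$ be a real $N\times N$ matrix, and let $B_{ij}=\varphi(v_i-v_j)U_{ij}$. Then $\norm B_1\le4\norm V_2\norm U_2$.
\end{lemma}
\begin{proof}
The partial fraction expansion of $\coth$ gives
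\[
\varphi(s)=\sum_{j\ge1}\frac{2s^2}{s^2+\pi^2j^2}=\int_0^\infty(1-\cos st)\,\nu(dt),
\qquad\nu(dt)=\sum_{j\ge1}2\pi je^{-\pi jt}\,dt.
\]
Regard $\psi_s(t)=(e^{\mathrm ist}-1)/\sqrt2$ as an element of the real Hilbert space $L^2(\nu;\mathbb C)$. Then $\psi_0=0$ and $\norm{\psi_s-\psi_{s'}}^2=\varphi(s-s')$. Expanding the square,
\[
\varphi(v_i-v_j)=\varphi(v_i)+\varphi(v_j)-2\sqrt{\varphi(v_i)\varphi(v_j)}\,C_{ij},
\]
where $C$ is a Gram matrix of unit vectors. With $E=\varphi(V)^{1/2}$ and $\circ$ the entrywise product, this reads
\[
B=E^2U+UE^2-2\,C\circ(EUE).
\]
By Schur's theorem \citep[Section~1.4]{Bhatia07}, entrywise multiplication by $C$ does not increase the operator norm. By duality it does not increase the nuclear norm. H\"older's inequality bounds the nuclear norms of $E^2U$, $UE^2$ and $EUE$ by $\norm E_4^2\norm U_2$. Finally, $\norm E_4^2=\norm{\varphi(V)}_2\le\norm V_2$.
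\end{proof}

\begin{lemma}[Operator norm of a Gaussian vector]\label{lem:gaussian}
On an irreducible symmetric space of noncompact type with $\Ric\ge-K$, we have $\EE\norm{\ad_Z}_{\mathrm{op}}^2\le76K$.
\end{lemma}
\begin{proof}
Let $\theta$ be the highest root and $\Theta$ its orbit under the Weyl group. On the positive Weyl chamber, $\inner\theta h\ge\inner\beta h$ for every root $\beta$. By Weyl invariance, $\norm{\ad_h}_{\mathrm{op}}=\max_{\beta\in\Theta}\inner\beta h$ for all $h\in\mathfrak a$. Put
\[
p=\sum_{\beta\in\Sigma^+,\ \inner\beta\theta\ne0}m_\beta.
\]
Integrality gives $|\inner\beta\theta|\ge\norm\theta^2/2$ for each root in this sum. Evaluating the Ricci curvature in the direction $\theta$ therefore yields
\begin{equation}\label{eq:pK}
p\norm\theta^2\le4K.
\end{equation}

\emph{Size of the orbit.}
Let $F$ be the span of the roots not orthogonal to $\theta$. Reflection in such a root preserves $F$, because the root lies in $F$. Reflection in any other root fixes $\theta$, so it also preserves $F$. Irreducibility gives $F=\mathfrak a$, and hence $\dim\mathfrak a\le p$. By integrality, distinct elements of $\Theta$ are at distance at least $\norm\theta$. Comparing volumes of balls gives $|\Theta|\le3^{\dim\mathfrak a}\le3^p$.

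\emph{One root at a time.}
Let $h$ have the law in \ref{S4} and set $\xi=\inner\theta h/\norm\theta$. Conditionally on the component of $h$ orthogonal to $\theta$, the density of $\xi$ with respect to the standard Gaussian measure is proportional to $|Q|$, for a polynomial $Q$ of degree $p$. Gaussian hypercontractivity states that $\norm Q_{L^4}\le3^{p/2}\norm Q_{L^2}$ \citep[Chapter~5]{Janson97}. Together with $\norm Q_{L^2}\le\norm Q_{L^1}^{1/3}\norm Q_{L^4}^{2/3}$, it gives $\norm Q_{L^2}\le3^p\norm Q_{L^1}$. The function $s\mapsto e^{s^2/8}$ has Gaussian $L^2$ norm $2^{1/4}$, so by Cauchy--Schwarz,
\[
\EE e^{\xi^2/8}\le2^{1/4}3^p.
\]
The same bound holds for every element of $\Theta$. Jensen's inequality now gives
\[
\EE\norm{\ad_Z}_{\mathrm{op}}^2\le8\norm\theta^2\log\bigl(2^{1/4}3^p|\Theta|\bigr)\le19p\norm\theta^2,
\]
and \eqref{eq:pK} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:width}]
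First consider an irreducible factor. Let $v=\log_xy$, $V=\ad_v$ and $U=\ad_u$, and work in an orthonormal eigenbasis of $V$. The homomorphism $\ad$ intertwines $\ad_v$ with the commutator $[V,\cdot]$. By \ref{S2}, it therefore maps $A_{x,y}u=\varphi(\ad_v)u$ to the matrix $B$ of Lemma~\ref{lem:schur}. By \ref{S1},
\[
\inner Z{A_{x,y}u}=c_0\tr(\ad_ZB)\le4c_0\norm{\ad_Z}_{\mathrm{op}}\norm V_2\norm U_2
=4\norm{\ad_Z}_{\mathrm{op}}\norm v\norm u.
\]
On a product, $A_{x,y}$ is block diagonal and vanishes on the Euclidean factor. Index the other factors by $i$. For $\norm v\le R$,
\[
\inner Z{A_{x,y}u}\le4\sum_i\norm{\ad_{Z_i}}_{\mathrm{op}}\norm{v_i}\norm{u_i}
\le4R\Bigl(\sum_i\norm{\ad_{Z_i}}_{\mathrm{op}}^2\norm{u_i}^2\Bigr)^{1/2}.
\]
The right-hand side does not depend on $y$. For $\norm u=1$, Lemma~\ref{lem:gaussian} bounds its expectation by $4R\sqrt{76K}\le35R\sqrt K$.
\end{proof}

\section{Tracking the minimizer and the upper bounds}\label{sec:upper}
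In this section $\calM$ is any Hadamard manifold with sectional curvatures at least $-\kappa$. We set $R=3r$ and $\omega=\omega_R$. Any upper bound on $\omega_R$ may be used in its place.

\subsection{The tracker}\label{subsec:tracker}
Fix a relative margin $\alpha\in(0,1]$, and put
\[
\gamma=\alpha R,\qquad\tau=\sqrt{2\log(8/\alpha)}\ge2,\qquad\lambda=\frac1{\gamma\tau}.
\]
The \emph{tracker} stores a base point $b$ and a compact convex set
\[
S\subseteq\{(a,e)\in\T_b\calM\times\T_b\calM:\norm a\le R,\ \norm{a+e}\le R\}.
\]
A pair $(a,e)$ represents the candidate $a+e$ for $\log_by$. Its first component accounts for the initial uncertainty, and its second for the changes since then. Initially $S=\{(a,0):\norm a\le R\}$.

For nonempty $S$, define
\[
\phi_S(z)=\max_{(a,e)\in S}\Bigl\{\inner ze-\frac\lambda2\norm a^2\Bigr\},\qquad\Phi(S)=\EE\phi_S(Z).
\]
The first component $a_S(z)$ of a maximizer is unique by strict concavity. The second, $e_S(z)$, is unique and equals $\nabla\phi_S(z)$ wherever the convex function $\phi_S$ is differentiable, that is, almost everywhere. The tracker's guess is
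\begin{equation}\tag{center}\label{eq:center}
m=m(S)=\EE\bigl[a_S(Z)+e_S(Z)\bigr].
\end{equation}
This is a deterministic function of $S$, and $\norm m\le R$. There are two updates.
\begin{itemize}
\item \emph{Cut along $n$}, where $n\in\T_b\calM$ and $\norm n\le1$. Keep the pairs with $\inner n{a+e-m}\le-\gamma$.
\item \emph{Move to $x$}, where $\dist(b,x)\le R$. Form all pairs $(a,\,e+e'-\log_bx)$ with $(a,e)\in S$ and $e'\in D_{b,x}$. Keep those whose two components have sum of norm at most $R$, transport them by $P_{b\to x}$, and make $x$ the base point.
\end{itemize}
The tracker halts if $S$ becomes empty. Call $y\in\calM$ \emph{consistent} if it is within distance $R$ of every base point so far and, at the time of each cut,
\begin{equation}\tag{valid cut}\label{eq:valid}
\inner n{\log_by-m}\le-\gamma.
\end{equation}

\begin{proposition}[Number of cuts]\label{prop:tracker}
As long as some point is consistent, $S$ is nonempty. Whether or not such a point exists, if the moves have total length at most $\ell R$, then the number of cuts is at most
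\[
1+\frac4{\alpha^2}+\frac{8\tau\ell\omega}\alpha.
\]
\end{proposition}
\begin{proof}
If $y$ is consistent, then $S$ always contains a pair with $a+e=\log_by$. This holds initially. Cuts preserve it by \eqref{eq:valid}, and moves preserve it with the choice $e'=e_{b,x}(y)$.

For the count, note that $\Phi=0$ initially and that $\Phi(S)\ge-\lambda R^2/2$ whenever $S\ne\varnothing$. A move increases $\Phi$ by at most $w(D_{b,x})$: translating $e$ and transporting leave $\Phi$ unchanged, and discarding pairs cannot increase it. By Lemma~\ref{lem:drift}, all moves together add at most $\ell R\omega$.

We claim that a cut from $S$ to a nonempty set $S'$ lowers $\Phi$ by at least $\gamma/(8\tau)$. Put $u=\phi_S-\phi_{S'}\ge0$. Averaging the inequality that defines $S'$ gives $\norm{m(S')-m(S)}\ge\gamma$. Hence one of the following two cases occurs.

\emph{Case 1: $\norm{\EE[a_S-a_{S'}]}\ge\gamma/2$.} The objective defining $\phi_S$ is $\lambda$-strongly concave in $a$ and linear in $e$, and $S$ is convex. Thus $u\ge\frac\lambda2\norm{a_S-a_{S'}}^2$ pointwise, and $\EE u\ge\lambda\gamma^2/8=\gamma/(8\tau)$.

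\emph{Case 2: $\norm{\EE[e_S-e_{S'}]}\ge\gamma/2$.} Here $\nabla u=e_S-e_{S'}$ has norm at most $4R$, and $\EE\,\partial_vu\ge\gamma/2$ for some unit vector $v$. Let $\xi=\inner vZ$. Let $\chi$ equal $1$ on $(-\infty,\tau]$, vanish on $[\tau+1,\infty)$, and be affine in between. Gaussian integration by parts and $u\ge0$ give
\[
\EE[\chi(\xi)\,\partial_vu]=\EE\bigl[(\xi\chi(\xi)-\chi'(\xi))\,u\bigr]\le(\tau+2)\,\EE u\le2\tau\,\EE u.
\]
The remaining part satisfies
\[
\EE[(1-\chi(\xi))\,\partial_vu]\le4R\Pr(\xi>\tau)\le2Re^{-\tau^2/2}=\gamma/4.
\]
Again $\EE u\ge\gamma/(8\tau)$, which proves the claim.

Consequently at most $(8\tau/\gamma)(\lambda R^2/2+\ell R\omega)=4/\alpha^2+8\tau\ell\omega/\alpha$ cuts leave $S$ nonempty.
\end{proof}

\subsection{Descend-or-cut for Lipschitz objectives}\label{subsec:lipschitz}
Scale the objective so that $M=1$. A \emph{phase} takes a queried point $b_0\in\calX$ and a number $\Delta\in(0,r]$. It starts a new tracker at $b_0$, with
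\[
\gamma=\frac\Delta{12},\qquad\alpha=\frac\gamma R,\qquad\text{and step size}\quad t=\frac\alpha{1+3\omega}.
\]
While $S\ne\varnothing$ and $f(b)>f(b_0)-\Delta/2$, it performs the following round. Set $z=\exp_b(tm)$ and $x=\Proj_\calX(z)$.
\begin{enumerate}
\item If $\dist(z,x)>2t\gamma$, let $g$ be the gradient of $\dist(\cdot,\calX)$ at $z$, and cut along $P_{z\to b}g$.
\item Otherwise, query $x$ to obtain $(f(x),g)$. If $f(x)\le f(b)-t\gamma$, move to $x$. If not, cut along $P_{x\to b}g$.
\end{enumerate}
The phase returns its last base point.

\begin{lemma}[One phase]\label{lem:phase}
A phase makes $O(\alpha^{-2}+\tau\omega/\alpha)$ queries and returns $b$ with $f(b)\le f(b_0)$. If $f(b_0)-f^*\ge\Delta$, then $f(b)\le f(b_0)-\Delta/2$.
\end{lemma}
\begin{proof}
In every round, $\dist(b,x)\le\dist(b,z)\le tR\le r$. Each move lowers $f$ by at least $t\Delta/12$. There are thus at most $1+6/t$ moves, of total length at most $7R$. Proposition~\ref{prop:tracker} bounds the number of cuts, and the query bound follows.

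Now suppose that $f(b_0)-f^*\ge\Delta$, and let $y$ be a minimizer. We show that $y$ is consistent, so that the phase can end only by reaching its target. The points $b$, $x$ and $z$ are all within distance $R$ of $y$. When \eqref{eq:nearby} is applied to $x$ or to $z$, its right-hand side is at most $(1+3\omega)tR=\gamma$.

\emph{A cut in step 1.} Let $n=P_{z\to b}g$. Since $\dist(\cdot,\calX)$ is g-convex and vanishes at $y$ and at $b$, we have $\inner g{\log_zy}\le0$ and $\inner g{\log_zb}\le-2t\gamma$. The first inequality and \eqref{eq:nearby} give $\inner n{\log_by}\le\gamma$. The second says that $\inner nm\ge2\gamma$. Hence \eqref{eq:valid} holds.

\emph{A cut in step 2.} Let $n=P_{x\to b}g$. The inequality \eqref{eq:subgradient}, evaluated at $b$, gives $\inner n{\log_bx}\ge f(x)-f(b)>-t\gamma$. Also $\norm{\log_bx-tm}\le\dist(x,z)\le2t\gamma$. Therefore $\inner nm\ge-3\gamma$. The phase has not ended, so $f(b)-f(y)>\Delta/2=6\gamma$, and
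\[
\inner g{\log_xy}\le f(y)-f(x)\le-6\gamma+t\gamma\le-5\gamma.
\]
By \eqref{eq:nearby}, $\inner n{\log_by}\le-4\gamma$. Again \eqref{eq:valid} holds.
\end{proof}

\begin{proposition}[Lipschitz bound in terms of width]\label{prop:lip}
We have $T_{\eps,r}(\calM)=O\bigl(\eps^{-2}+\omega_{3r}\,\eps^{-1}\sqrt{\log(2/\eps)}\bigr)$.
\end{proposition}
\begin{proof}
Let $G_j=(3/4)^jr$. Query $\xref$, whose gap is at most $G_0$. For each $j\ge0$ with $G_j>\eps r$, run a phase from the current point with $\Delta=G_j/2$.

Suppose the gap before phase $j$ is at most $G_j$. If it is at least $G_j/2$, the phase lowers it by at least $G_j/4$. Otherwise it is already below $G_{j+1}$. By induction the final gap is at most $\eps r$. Phase $j$ has $\alpha=(3/4)^j/72\ge\eps/72$, so summing Lemma~\ref{lem:phase} over the phases gives the result.
\end{proof}

\subsection{Smooth objectives}\label{subsec:smooth}
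For a smooth objective, a large gradient yields a large decrease, and a small gradient yields a deep cut. This dichotomy is the explanation of acceleration given by \citet{AO17}. We combine it with the tracker.

\begin{proposition}[Smooth bound in terms of width]\label{prop:smooth}
Let $f$ and $\eps$ be as in Theorem~\ref{thm:smooth}, without assuming that $\calM$ is symmetric. Then accuracy $\eps Lr^2$ is reached with $O\bigl([\eps^{-1/2}+(\omega_{3r}^2/\eps)^{1/3}]\log^{5/2}(2/\eps)\bigr)$ queries in $B(\xref,3r)$.
\end{proposition}
\begin{proof}
\emph{Phases.}
Let $y\in B(\xref,r)$ minimize $f$, and put
\[
G_j=(3/4)^jLr^2,\qquad F_j=f+\frac{G_j}{4r^2}\dist(\cdot,\xref)^2.
\]
We run one phase for each $j\ge0$ with $G_j>\eps Lr^2$. Phase $j$ starts at a point $b_0$ with $F_j(b_0)\le f^*+G_j$; for $j=0$ we take $\xref$. Write $F=F_j$ and $\Delta=G_j/2$. The phase will return $b$ with $F(b)\le F(b_0)$, and with $F(b)\le F(b_0)-\Delta/2$ whenever
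\begin{equation}\label{eq:hyp}
F(b_0)-F(y)\ge\Delta.
\end{equation}
Since $F(y)\le f^*+G_j/4$, in either case $F_{j+1}(b)\le F(b)\le f^*+G_{j+1}$, as required for the next phase.

Points with $F\le F(b_0)$ lie in $B(\xref,2r)$, and so within distance $R$ of $y$. By \eqref{eq:comparison}, the gradient of $F$ on $B(\xref,3r)$ has Lipschitz constant at most $L+3\zeta G_j/(2r^2)$. Because $G_j>\eps Lr^2$ and $\zeta\le1/\eps$, this is at most
\[
\Lambda=Q\Delta/R^2,\qquad\text{where }Q=45/\eps.
\]

\emph{One round.}
Assume first that $1+\omega\le Q$, and set
\[
\alpha=\max\Bigl\{Q^{-1/4},\Bigl(\frac{1+\omega}Q\Bigr)^{1/3}\Bigr\},\qquad
N=\alpha^2Q,\qquad t=\frac1{3N},\qquad\Gamma=\frac\Delta{8\alpha R}.
\]
Then $\alpha\le1$, $\alpha^{-2}\le N$, $\omega/\alpha\le N$ and $(1+3\omega)t\le\alpha$. Start a tracker at $b_0$. As soon as a queried point has $F\le F(b_0)-\Delta/2$, return it. If $S$ becomes empty, return $b$. Every new base point is queried.

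In each round, let $\psi(s)=F(\exp_b(sm))$ for $0\le s\le t$. This segment has length at most $r$, so $\psi$ is convex and $\psi'$ is $Q\Delta$-Lipschitz. If $\psi'(t)\le-\Delta/4$, move to $\exp_b(tm)$. This lowers $F$ by at least $t\Delta/4$.

Otherwise, find $s\in[0,t]$ with $\psi(s)\le\psi(0)$ and $\psi'(s)\ge-\Delta/4$. If $s=0$ does not qualify, bisect while keeping $\psi'(s_-)<-\Delta/4\le\psi'(s_+)$. After $O(\log Q)$ queries, $s_+-s_-\le1/(4Q)$. Then $\psi'(s_+)\le0$, so $s=s_+$ qualifies. Put $x=\exp_b(sm)$ and $g=\nabla F(x)$.
\begin{itemize}
\item If $\norm g>\Gamma$, step from $x$ in the direction $-g$ by the length $\Gamma/\Lambda=R/(8\alpha Q)\le r$, and move the tracker to the resulting point. This lowers $F$ by at least $\Gamma^2/(2\Lambda)=\Delta/(128N)$.
\item If $\norm g\le\Gamma$, cut along $n=P_{x\to b}g/\Gamma$.
\end{itemize}

\emph{Analysis.}
Under \eqref{eq:hyp}, at each cut we have $\inner g{\log_xy}\le F(y)-F(x)\le-\Delta/2$. Also $\inner nm=\psi'(s)/\Gamma\ge-\Delta/(4\Gamma)$. By \eqref{eq:nearby},
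\[
\inner n{\log_by-m}\le-\frac\Delta{4\Gamma}+(1+3\omega)tR\le-\alpha R.
\]
So $y$ is consistent, and the phase reaches its target.

With or without \eqref{eq:hyp}, there are at most $1+2/t$ moves of the first kind and $1+64N$ of the second. Their total length is at most
\[
3R+65N\Bigl(tR+\frac R{8\alpha Q}\Bigr)\le33R.
\]
By Proposition~\ref{prop:tracker}, the phase has $O(N\sqrt{\log Q})$ rounds. Each uses $O(\log Q)$ queries, and $N=O(Q^{1/2}+(\omega^2Q)^{1/3})$.

If $1+\omega>Q$, no tracker is needed. Take $\alpha=1$, and repeat the gradient step above until the target is reached or $\norm{\nabla F}\le\Gamma$. Under \eqref{eq:hyp}, $\norm{\nabla F}\ge\Delta/(2R)>\Gamma$ until the target is reached. The number of steps is $O(Q)$, which in this case is $O((\omega^2Q)^{1/3})$.

There are $O(\log(2/\eps))$ phases, and the bound follows.
\end{proof}

\paragraph{Proof of Theorems~\ref{thm:main} and~\ref{thm:smooth}.}
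Insert Theorem~\ref{thm:width} into Propositions~\ref{prop:lip} and~\ref{prop:smooth}. Inserting \eqref{eq:trivial-width} instead proves Remark~\ref{rem:general}.\qed

\section{The lower bound in a dimension independent of the radius}\label{sec:lower}
To keep Ricci curvature under control, we need hard instances in hyperbolic space whose dimension is $O(\eps^{-2})$ for every $r$.

\begin{proposition}\label{prop:hyperbolic}
Let $k\ge1$ be an integer, $r\ge4$ and $\eps\le2^{-12}k^{-1/2}$. On $\HH^{5k+1}$ with curvature $-1$ and $\calX=B(\xref,r)$, every deterministic algorithm for \eqref{eq:Lip} needs $\Omega\bigl(k+kr/\log(kr)\bigr)$ queries.
\end{proposition}

The construction has $J$ stages of $k$ queries each, and all stages reuse the same dimensions. Within a stage we use the reflected ramps and the advance-or-stall argument of \citet{C26}, with constant tail coefficients. Different stages interact weakly, so at first the answers are only approximately correct. A final step makes them exact, in the manner of the Euclidean transfer theorem of \citet{KMJB24}.

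\subsection{The staged hard function}
We use the upper half-space model. Points are pairs $(Y,h)\in\RR^{5k}\times(0,\infty)$, the metric is $(|dY|^2+dh^2)/h^2$, and $\xref=(0,1)$. For $c\in\RR^{5k}$, put
\[
\varrho_c(Y,h)=\sqrt{h^2+|Y-c|^2},\qquad B_c=\log(\varrho_c^2/h).
\]
The functions $\log h$ and $\log\varrho_c$ are $1$-Lipschitz. The function $B_c$ is a Busemann function, so it is g-convex and $1$-Lipschitz.

For $0<|w|\le1$ and $\vartheta\ge0$, the function $(\inner w{Y-c}-\vartheta\varrho_c^2)/h$ equals $|w|\sinh s$, where $s$ is the signed distance to the totally geodesic hypersurface on which it vanishes. The map $s\mapsto\arcsinh(|w|\sinh s)$ is increasing, convex and $1$-Lipschitz on $[0,\infty)$, and $[s]_+=\max\{s,0\}$ is the distance to a hyperbolic halfspace. Hence
\begin{equation}\label{eq:ramp-convex}
\arcsinh\Bigl[\frac{\inner w{Y-c}-\vartheta\varrho_c^2}h\Bigr]_+\quad\text{is g-convex and $1$-Lipschitz.}
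\end{equation}

With $c_1>0$ a sufficiently small universal constant, set
\[
\mu=\frac1{96\sqrt k},\qquad\delta=\frac{c_1}{(kr)^4},\qquad s_j=\delta^{3(j-1)},\qquad
J=1+\Bigl\lfloor\frac r{12\log(1/\delta)}\Bigr\rfloor,\qquad T=kJ.
\]
Let $x_1,\ldots,x_T$ be any points, split into $J$ consecutive stages of length $k$. We define centers $y_1=0,y_2,\ldots,y_{J+1}$ in $\RR^{5k}$. In stage $j$, choose orthonormal vectors $e_{j,1},\ldots,e_{j,4k}$ one at a time. The vector $e_{j,l}$ is chosen by a fixed rule after the first $\min\{l,k\}$ points $(Y,h)$ of the stage have been seen, and is orthogonal to $Y-y_j$ for each of them. Dimension $5k$ leaves room for this. Then put
\[
y_{j+1}=y_j+\frac{s_j}{2\sqrt k}\sum_{l=1}^{4k}e_{j,l}.
\]
Thus $|y_{j+1}-y_j|=s_j$, and
\begin{equation}\label{eq:centers}
|y_{j'}-y_{j+1}|\le2\delta^3s_j\qquad(j<j'\le J+1).
\end{equation}
Write $Y_{j,l}=\inner{Y-y_j}{e_{j,l}}$. For $1\le i\le k$, define
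\[
\beta_{j,i}(Y)=\frac1{8k}\sum_{l=i+1}^{4k}|Y_{j,l}|-Y_{j,i},\qquad
p_{j,i}=\arcsinh\Bigl[\frac{\beta_{j,i}-\delta^2\varrho_{y_j}^2/s_j}{2h}\Bigr]_+,
\]
and let
\begin{equation}\tag{hard function}\label{eq:hard}
f_0=\mu B_{y_{J+1}}+\max_{j,i}p_{j,i}.
\end{equation}
Each $\beta_{j,i}$ is a maximum of linear forms in $Y-y_j$ with norms in $[1,2]$. By \eqref{eq:ramp-convex}, $f_0$ is g-convex and $(1+\mu)$-Lipschitz. Since $\beta_{j,i}(y_{j+1})\le-s_j/(4\sqrt k)$,
\begin{equation}\label{eq:margin}
p_{j,i}(Y,h)=0\qquad\text{whenever }|Y-y_{j+1}|\le\frac{s_j}{8\sqrt k}.
\end{equation}

If $(Y,h)$ is the $i$th point of stage $j$, then
\begin{equation}\label{eq:orthogonal}
Y_{j,l}=0\quad(l\ge i),\qquad\text{and hence}\qquad|Y-y_{j+1}|\ge\tfrac{\sqrt3}2s_j.
\end{equation}
By \eqref{eq:centers}, at this point $B_{y_{J+1}}\ge\log(2|Y-y_{J+1}|)\ge\log s_J\ge-r/4$. On the other hand, the point $x^\circ=(y_{J+1},e^{-r/2})$ is within distance $2+r/2\le r$ of $\xref$. All ramps vanish there by \eqref{eq:centers} and \eqref{eq:margin}, so $f_0(x^\circ)=-\mu r/2$. We conclude that
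\begin{equation}\label{eq:gap}
f_0(x_t)-f_0(x^\circ)\ge\mu r/4\qquad(1\le t\le T).
\end{equation}

\subsection{Approximate answers}
\begin{lemma}\label{lem:approx}
There are $F_t\in\RR$ and $g_t\in\T_{x_t}\HH^{5k+1}$, depending only on $x_1,\ldots,x_t$, with the following properties. We have $\norm{g_t}\le2$, and for $\eta=C\delta$ with $C$ universal,
\[
|F_t-f_0(x_t)|\le\eta,\qquad F_t+\inner{g_t}{\log_{x_t}(\cdot)}\le f_0+\eta\quad\text{on }B(x_t,1).
\]
\end{lemma}
\begin{proof}
Let $x_t=(Y,h)$ be the $i$th point of stage $j$, and let $U=B(x_t,1)$. Call a quantity \emph{known} if it depends only on $x_1,\ldots,x_t$. The earlier stages and the vectors $e_{j,1},\ldots,e_{j,i}$ are known. By \eqref{eq:orthogonal}, so are $\varrho=\varrho_{y_{j+1}}(x_t)$ and all the values $\beta_{j,i'}(Y)$. Moreover $s_j\le2\varrho$, and hence $\varrho_{y_j}(x_t)\le3\varrho$. The differential of $B_{y_{j+1}}$ at $x_t$ is known except for the term
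\begin{equation}\label{eq:leak}
-\frac{s_j}{\sqrt k\,\varrho^2}\sum_{l>i}dY_{j,l},
\end{equation}
whose Riemannian norm is at most $2hs_j/\varrho^2$.

On $U$, the height and each $\varrho_c$ stay within a factor $e$ of their values at $x_t$. By \eqref{eq:centers}, it follows that $|B_{y_{J+1}}-B_{y_{j+1}}|=O(\delta)$ on $U$. For $j'>j$ it also follows that $\varrho_{y_{j'}}\ge s_j/6$ on $U$, so
\[
\delta^2\varrho_{y_{j'}}^2/s_{j'}\ge2\varrho_{y_{j'}}\ge\beta_{j',i'}.
\]
Thus the ramps of later stages vanish on $U$.

\emph{Case 1: $hs_j/\varrho^2\le\delta$.}
On $U$, the function $f_0$ is within $O(\delta)$ of the g-convex function
\[
\tilde f=\mu B_{y_{j+1}}+\max_{j'\le j,\,i'}p_{j',i'},
\]
whose value at $x_t$ is known. The maximum has a known subgradient at $x_t$. This is clear if the maximum is zero or is attained in an earlier stage. Otherwise it is attained by some $p_{j,i'}$ with $i'<i$, and deleting the terms $l>i$ from $\beta_{j,i'}$ gives a known g-convex minorant with the same value at $x_t$.

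Let $F_t=\tilde f(x_t)$. Let $g_t$ be this subgradient plus $\mu\nabla B_{y_{j+1}}(x_t)$, with the term \eqref{eq:leak} omitted. The omitted term has norm at most $2\delta$, so the claim holds.

\emph{Case 2: $hs_j/\varrho^2>\delta$.}
Since $h\le\varrho$, we have $\varrho<s_j/\delta$, and so $\varrho_{y_j}\le9s_j/\delta$ on $U$. For $j'<j$ and $(Y',h')\in U$, \eqref{eq:centers} gives $|Y'-y_{j'+1}|\le11\delta^2s_{j'}$. By \eqref{eq:margin}, the ramps of earlier stages vanish on $U$. Also $\delta^2\varrho_{y_j}^2/(h's_j)=O(\delta)$ on $U$. Hence on $U$ the function $f_0$ is within $O(\delta)$ of the g-convex function
\[
\tilde f(Y',h')=\mu B_{y_{j+1}}(Y',h')+\max_{i'}\arcsinh\Bigl[\frac{\beta_{j,i'}(Y')}{2h'}\Bigr]_+.
\]
We have $\beta_{j,i'}(Y)=0$ for $i'\ge i$. Thus $\beta=\max_{i'}\beta_{j,i'}(Y)$ is nonnegative and is attained at some known $i'\le i$.

Fix $\sigma\in[0,1]$. In the ramp with index $i'$, replace $|Y'_{j,l}|$ by $\operatorname{sign}(Y_{j,l})Y'_{j,l}$ for $l\le i$ and by $\sigma Y'_{j,l}$ for $l>i$, and drop the positive part. The result is a smooth minorant of the maximum that touches it at $x_t$, so its gradient there is a subgradient. Its differential at $x_t$ is known except for the term
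\[
\frac\sigma{8k\sqrt{4h^2+\beta^2}}\sum_{l>i}dY_{j,l}.
\]
This term cancels $\mu$ times \eqref{eq:leak} for the known value
\[
\sigma=\frac{8\sqrt k\,\mu\,s_j\sqrt{4h^2+\beta^2}}{\varrho^2}\le96\sqrt k\,\mu=1,
\]
where we used $\sqrt{4h^2+\beta^2}\le2\varrho_{y_j}(x_t)\le6\varrho$ and $s_j\le2\varrho$. So $\tilde f$ has a known value $F_t$ and a known subgradient $g_t$ at $x_t$, and the claim follows.
\end{proof}

\subsection{Exact answers}
\begin{proof}[Proof of Proposition~\ref{prop:hyperbolic}]
Put $\nu=\mu/(8r)$ and $q=\frac\nu2\dist(\cdot,\xref)^2$. Let $\rho=c_2\nu$, with $c_2$ a small universal constant. On $B(x_t,\rho)$, define the patch
\[
\pi_t=F_t+\inner{g_t}{\log_{x_t}(\cdot)}+q-\frac\nu4\dist(\cdot,x_t)^2+3\eta(T-t+1).
\]
The Hessian of $\inner{g_t}{\log_{x_t}(\cdot)}$ vanishes at $x_t$ and has norm $O(\rho)$ on this ball. The constant is universal, because any geodesic lies with $x_t$ in a hyperbolic plane, on which the function has the same form. By \eqref{eq:comparison},
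\[
\nabla^2\pi_t\succeq\bigl(\nu-\tfrac\nu2\rho\coth\rho-O(\rho)\bigr)I\succeq0
\]
when $c_2$ is small.

Since $T\le2kr$, we may then choose $c_1$ so small that $4\eta T<\nu\rho^2/4$. Lemma~\ref{lem:approx} gives $\pi_t<f_0+q$ on the boundary of $B(x_t,\rho)$. Define $f(x)$ as the maximum of $(f_0+q)(x)$ and of the patches whose balls contain $x$. Locally, $f$ is a finite maximum of g-convex functions, so it is g-convex. It is $3$-Lipschitz on a neighborhood of $\calX$, and on $\calX$,
\[
f_0\le f\le f_0+q+4\eta T\le f_0+\mu r/8.
\]

For $t'>t$, Lemma~\ref{lem:approx} gives
\[
\pi_t(x_t)\ge(f_0+q)(x_t)+3\eta(T-t)+2\eta>\pi_{t'}(x_t)
\]
whenever the last value is defined. Thus only patches of index at most $t$ are active at $x_t$, and $f_0+q$ is not. At each point, let the oracle return $f$ and the gradient of the active patch of least index, or any fixed subgradient if no patch is active. Its answer at $x_t$ then depends only on $x_1,\ldots,x_t$.

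Given a deterministic algorithm, we may therefore generate its queries $x_1,\ldots,x_T$ and the answers one at a time, and define $f$ afterwards. The resulting transcript is the run of the algorithm on $f$. With $M=3$, \eqref{eq:gap} gives
\[
f(x_t)-f^*\ge\frac{\mu r}8=\frac{Mr}{2304\sqrt k}>\eps Mr\qquad(1\le t\le T).
\]
Finally, $T=kJ=\Omega(k+kr/\log(kr))$.
\end{proof}

\paragraph{Proof of Theorem~\ref{thm:lower}.}
Let $k=\lfloor2^{-24}\eps^{-2}\rfloor\ge1$ and $r'=r\sqrt{K/(5k)}$. If $r'<4$, then $r\sqrt K/\eps=O(\eps^{-2})$, and the Euclidean lower bound suffices. Otherwise, take hyperbolic space of dimension $5k+1$ and curvature $-K/(5k)$, whose Ricci curvature is $-K$. Rescaling to curvature $-1$ turns the radius into $r'$. Proposition~\ref{prop:hyperbolic} applies, and $kr'\asymp r\sqrt K/\eps$.\qed

\paragraph{Proof of Corollary~\ref{cor:Pn}.}
At the identity of $\calP_n$, the curvature tensor is $(U,V,W)\mapsto-\frac14[[U,V],W]$. Hence $\Ric(V,V)=-\frac14\bigl(n\tr V^2-(\tr V)^2\bigr)$, and the upper bound follows from Theorem~\ref{thm:main} and \eqref{eq:ZS}.

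The matrices $e_1a^\top+ae_1^\top$ with $a\perp e_1$ are closed under double commutators. Their exponentials form a totally geodesic hyperbolic space of dimension $n-1$ and curvature $-1/8$; see also \citet[Appendix~J]{CB22}. For $k=\lfloor2^{-24}\eps^{-2}\rfloor$, the assumptions give $5k+1\le n-1$ and $r/\sqrt8\ge4$. Take $\calX$ to be a ball of radius $r$ in a totally geodesic $(5k+1)$-dimensional subspace of it, and apply Proposition~\ref{prop:hyperbolic}.\qed

\section{Perspectives}\label{sec:perspectives}
The complexity of an individual higher-rank space is not settled here. On $\calP_n$ with $\eps<n^{-1/2}$ small and $r$ large, our arguments place the cost per unit of radius between $\widetilde\Omega(n)$ and $\widetilde O(\sqrt n/\eps)$. We also have no matching lower bound for Theorem~\ref{thm:smooth}, and our lower bounds cover deterministic algorithms only.

The upper bounds use symmetry only through Theorem~\ref{thm:width}. It would be interesting to know whether Theorem~\ref{thm:main} holds on every Hadamard manifold with $\Ric\ge-K$.

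Finally, the center \eqref{eq:center} is a high-dimensional integral, and we have not analyzed the cost of computing it. On $\calP_n$, Lemma~\ref{lem:schur} suggests replacing the drift sets by nuclear-norm balls and estimating the center by sampling, as \citet{MG26} do in Euclidean space. Whether this leads to a practical method is open.

\end{document}
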